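\documentclass[12pt]{article}
\usepackage{amsthm,amssymb,amsmath}
\usepackage[margin=1in]{geometry}

\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}

\begin{document}

\title{Using a Convex Classifier to Estimate Binary Choice Models with Merely Uncorrelated Errors:\\ A Sharp Threshold for Generic Slopes\\ and Many Covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The slope of a binary choice model is not identified if the error is only uncorrelated with the covariates. We show that it can nevertheless be estimated when there are many covariates and the slope is generic. Generic means that, for each fixed joint distribution of the standardized covariates and the error, the risk is averaged uniformly over the direction of the slope. The number $m$ of covariates diverges with $m/n\to0$. The covariates obey a moment bound on quadratic forms, which allows all of them to be discrete. Let $R^2$ be the share of the second moment of the latent variable that the centered covariates explain. If $R^2$ has a lower bound greater than $1/3$, a convex variant of the support vector machine is consistent, uniformly over the distributions of covariates and errors. If the lower bound is less than $1/3$, no estimator has this property, even with normal covariates. Above the threshold, and for errors with light enough tails, the squared risk of our estimator is of the optimal order $m/n+1/m$. No median restriction, index restriction, linear conditional mean or special regressor is used.
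\end{abstract}

\section{Introduction}

Classifiers that minimize a convex loss are the everyday tools for binary data, and economists would like to know which features of a structural model they recover. Chang, Park and Yan (2026) study this question for the support vector machine (SVM) of Cortes and Vapnik (1995). They consider a binary choice model (BCM) with a fixed number of covariates and an error of conditional median zero. For classes that are not too imbalanced, they prove that the SVM recovers the slope up to scale under two main conditions. The error distribution must depend on the covariates only through the index, and the mean of the covariates given the index must be linear. Conditions of this kind go back to Ruud (1983, 1986) and Li and Duan (1989), who used them for the quasi-maximum likelihood estimator (QMLE). They also underlie the root-$n$ theory of Liu, Liu, Sasaki and Wan (2026) for strictly convex losses.

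If the latent variable were observed, none of this would be needed, because least squares requires only that the error be uncorrelated with the covariates. When only the sign is observed, Manski (1988) showed that even a zero conditional mean does not identify the slope. The literature has therefore assumed more. A median restriction leads to the maximum score estimator of Manski (1985), with the cube-root rate found by Kim and Pollard (1990) and, in growing dimension, by Mukherjee, Banerjee and Ritov (2021). Lewbel (2000) allows uncorrelated errors, but requires a special regressor that is continuous, has large support and is conditionally independent of the error. See Magnac and Maurin (2007) and Khan and Tamer (2010) for the scope of that approach.

We show that, with many covariates, the least squares condition is enough for most slopes, provided that the signal is strong enough. We fix any joint distribution of the $m$ standardized covariates and the error, subject to a moment bound on quadratic forms of the covariates, and we average the squared estimation error over the direction of the slope. Let $R^2$ be the second moment of the centered index divided by that of the latent variable. It is the usual coefficient of determination when the latent variable has mean zero.

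Our main finding is a threshold at $R^2=1/3$. Let $m\to\infty$ and $m/n\to0$, and consider all such distributions with uncorrelated errors and $R^2\ge r$. If $r>1/3$, a single convex program estimates the slope consistently, uniformly over these distributions. If $r<1/3$, no estimator does so, however large the sample is. Thus the convex program reaches the limit of what can be learned at all. For $r>1/3$ and light-tailed errors, including all bounded errors, we also find the optimal squared risk, which is of order $m/n+1/m$. The intercept can then be estimated by a sample mean. To our knowledge, this is the first consistency result for the BCM that needs neither a restriction on the conditional distribution of the error nor a special regressor.

The argument builds on two known ideas. Most projections of a high-dimensional vector are nearly normal (Diaconis and Freedman, 1984) and have nearly linear conditional means (Hall and Li, 1993). Our condition on the covariates is a fourth-moment form of the one that Bobkov, Chistyakov and G\"otze (2020) use to study such projections. The second idea is Lewbel's inverse density weighting, which is related to dithering in one-bit compressed sensing (Dirksen and Mendelson, 2021). Together they suggest that a generic index can serve as its own special regressor. The difficulty is that this index is the unknown, and the resulting moment equation can have false solutions. We show that above the threshold the equation is the optimality condition of a convex program, and that below it two solutions can be observationally equivalent. Genericity of a coefficient vector has been used for identification in linear models by Janzing and Sch\"olkopf (2018).

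The averaging over slopes is a real restriction. The exceptional slopes depend on the unknown distribution, and we show that they cannot be avoided. Our results also do not contain those of Chang, Park and Yan (2026), which hold for a given slope and fixed $m$.

Section 2 sets out the model and the estimator. Section 3 presents the threshold, the optimal rate and the estimation of the intercept. Section 4 compares the estimator with the SVM and the QMLE, and Section 5 concludes. Proofs not given in the text are in the Appendix.

Our notation is as follows. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm and $\|\xi\|_p=(\E|\xi|^p)^{1/p}$. The standard normal density is $\phi$, and $\phi_0=\phi(0)$. Integrals $\int\cdot\,d\beta$ are taken with respect to the uniform probability on the unit sphere of $\mathbb R^m$, and $m,n\ge2$ throughout. We set $\sgn(0)=1$ and $[z]_+=\max\{z,0\}$. The letters $c$ and $C$ denote positive constants that do not depend on $m$ or $n$.

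\section{Preliminaries}

\subsection{Binary Choice Model}

We observe an i.i.d.\ sample $(Y_i,X_i)$, $i=1,\dots,n$, from
\begin{equation}\label{bcm}
Y=\sgn(Y^\ast),\qquad Y^\ast=\alpha+X'\beta-U,\qquad \|\beta\|=1,
\end{equation}
where $X\in\mathbb R^m$. The condition $\|\beta\|=1$ fixes the scale.

\begin{assumption}\label{a-x}
$\E X=0$, $\E XX'=I$, and $\|X'AX-\tr A\|_4\le\Lambda\|A\|_F$ for every symmetric matrix $A$.
\end{assumption}

\noindent
The first two conditions only choose coordinates. Our estimator is affine equivariant, so the mean and covariance of the original covariates need not be known. The third condition holds, with $\Lambda$ free of $m$, if the standardized covariates are independent with uniformly bounded eighth moments (Bai and Silverstein, 2010, Lemma B.26). They may all be dummies. The condition also allows dependence, but it excludes a common random scale such as that of the multivariate $t$ distribution. We fix $\Lambda$ large enough for $N(0,I)$ to qualify.

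\begin{assumption}\label{a-u}
$\E U=0$, $\E XU=0$ and $\alpha^2+\E U^2\le\rho$.
\end{assumption}

\noindent
The first two conditions say that $\alpha+X'\beta$ is the linear projection of $Y^\ast$. The error may be heteroskedastic, skewed or discrete, and it may even be a nonlinear function of $X$. Put
\[
W=U-\alpha,\qquad R^2=\frac{\E(X'\beta)^2}{\E(Y^\ast)^2}=\frac1{1+\E W^2}.
\]
Then $Y=\sgn(X'\beta-W)$ and $\E XW=0$. The third condition reads $R^2\ge1/(1+\rho)$, so $\rho=2$ corresponds to $R^2=1/3$.

\subsection{Generic Slopes}

Let $P$ denote $\alpha$ together with the joint distribution of $(X,U)$. Let $\mathcal P(\rho)$ be the set of all $P$ that satisfy Assumptions \ref{a-x} and \ref{a-u}, and let $\mathcal P(\rho,L)$ be the subset on which $\E\exp(6W^2)\le L$. The \emph{generic risk} of an estimator $\tilde\beta$ is
\[
\mathcal R(\tilde\beta,P)=\int\E_{\beta,P}\|\tilde\beta-\beta\|^2\,d\beta .
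\]
We study its supremum over $P$. The distribution $P$ may be arbitrarily unfavorable, but it may not be tailored to $\beta$. If the supremum is at most $\epsilon^2$, then for every $P$ the mean squared error is at most $\epsilon$ for all slopes outside a set of measure at most $\epsilon$.

\subsection{A Convex Classifier}

For $T\in[1,\infty]$, let $g_T(s)=\exp(\min\{s^2,T^2\}/2)$ and
\[
\ell_T(z)=-z+2\int_0^T t\,e^{t^2/2}\,[-t-z]_+\,dt .
\]
This is a linear loss plus a positive mixture of hinge losses, so it is convex. Its derivative equals $-1$ for $z\ge0$ and $1-2g_T(z)$ for $z<0$. Let $\tilde X_i=X_i-\bar X$, where $\bar X$ is the sample mean, and let $\hat\Sigma=n^{-1}\sum_i\tilde X_i\tilde X_i'$. Our estimator is any measurable solution $\hat b$ of
\begin{equation}\label{prog}
\min_b\ Q_n(b)=\frac1n\sum_{i=1}^n\ell_T\big(Y_i\tilde X_i'b\big)\quad\text{subject to}\quad b'\hat\Sigma b\le1 .
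\end{equation}
With only the linear term, this is the type of program studied by Plan and Vershynin (2013).

To measure the error we put $\hat\beta=\hat b/\|\hat b\|$, with an arbitrary unit vector if $\hat b=0$. For $\hat b\ne0$, the quantity $1-\|\hat\beta-\beta\|^2/2$ is the correlation between the fitted and the true index at a new observation, so it does not depend on the coordinates.

\section{Asymptotics for the Convex Classifier}

\subsection{Asymptotic Framework}

If $X$ is normal and $W$ is independent of $X$, the vector $\E X\psi(X'\beta,W)$ is a multiple of $\beta$. The next lemma describes this vector for generic $\beta$ when neither condition holds.

\begin{lemma}\label{l-stein}
Let $X$ satisfy Assumption \ref{a-x}, and let $W$ have any joint distribution with $X$. Let $\psi$ be measurable with $|\psi(s,w)|\le B(w)$, and put
\[
\psi_0(w)=\int\psi(s,w)\phi(s)\,ds,\qquad \psi_1(w)=\int s\,\psi(s,w)\phi(s)\,ds .
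\]
Then, with $C$ depending only on $\Lambda$,
\[
\int\big\|\E X\psi(X'\beta,W)-\E X\psi_0(W)-\beta\,\E\psi_1(W)\big\|^2d\beta\le\frac{C\,\|B(W)\|_4^2}{m}.
\]
\end{lemma}

We apply the lemma to the score of \eqref{prog}. With $y=\sgn(s-w)$, this is
\begin{equation}\label{score}
\psi(s,w)=-y\,\ell_T'(ys)=\sgn(s)+\big(y-\sgn(s)\big)g_T(s).
\end{equation}
The second term vanishes unless $s$ lies between $0$ and $w$, where $y-\sgn(s)=-2\sgn(w)$. Hence $|\psi(s,w)|\le2g_T(w)$. Since $\int|s|\phi(s)\,ds=2\phi_0$, we obtain
\begin{align}
\psi_0(w)&=-2\phi_0\int_0^w e^{-[s^2-T^2]_+/2}\,ds,\label{psi0}\\
\psi_1(w)&=2\phi_0-2\phi_0\int_0^w s\,e^{-[s^2-T^2]_+/2}\,ds\ \ge\ \phi_0\,(2-w^2).\label{psi1}
\end{align}

These two formulas explain the choice of loss. By \eqref{psi0}, $\psi_0$ is linear on $[-T,T]$, so $\E XW=0$ removes the term $\E X\psi_0(W)$ apart from a truncation error. The gradient of the population objective at $\beta$ is therefore close to $-\lambda\beta$, where
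\begin{equation}\label{lambda}
\lambda=\E\psi_1(W)\in\big[\phi_0(2-\rho),\,2\phi_0\big].
\end{equation}
If $\rho<2$, then $\lambda>0$. The loss then pushes $\beta$ outward against the constraint in \eqref{prog}, and the curvature of the constraint keeps the solution near $\beta$. No lower bound on a Hessian is needed, and hence no continuous covariate.

\subsection{Consistency and the Threshold}

\begin{theorem}\label{t-upper}
Let $\rho<2$ and $T\in[1,\infty]$. There is a constant $C$, depending only on $\Lambda$, such that for every $P\in\mathcal P(\rho)$,
\[
\mathcal R(\hat\beta,P)\le\frac{C}{(2-\rho)^2}\left[K_T\Big(\frac mn+\frac1m\Big)+\PP\{|W|>T\}^{1/2}\right],
\]
where $K_T=\E\exp\big(6\min\{W^2,T^2\}\big)$.
\end{theorem}

The condition $\rho<2$ enters through the sign of a Lagrange multiplier, so it may look like a price paid for convexity. Our main theorem shows that every estimator faces the same threshold.

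\begin{theorem}\label{t-main}
(a) Let $\rho<2$ and $\delta=m/n+1/m\to0$. With $T^2=\max\{1,\log(1/\delta)/12\}$,
\[
\sup_{P\in\mathcal P(\rho)}\mathcal R(\hat\beta,P)\to0 .
\]
(b) Let $\rho>2$. There is $c>0$ such that, for all $m$ and $n$ and every estimator $\tilde\beta$,
\[
\sup_{P\in\mathcal P(\rho)}\mathcal R(\tilde\beta,P)\ge c .
\]
This remains true if it is known that $\alpha=0$ and $X\sim N(0,I)$.
\end{theorem}

Part (a) follows from Theorem \ref{t-upper}, because $K_T\delta\le\delta^{1/2}$ for small $\delta$ and $\PP\{|W|>T\}\le2/T^2$.

Part (b) is a failure of identification. In our example, the choice probability depends on two projections of $X$. It equals $1/2$ on a thin rhombus, and elsewhere it equals $0$ or $1$ on the two sides of the line through the short diagonal. Once the rhombus is long enough, two different slopes, mirror images of each other, both produce this pattern with an uncorrelated error. The required error variance tends to $2$ as the rhombus gets thinner. The proof shows that the ambiguity persists when $P$ is chosen without knowledge of $\beta$.

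\subsection{Optimal Rate}

The class $\mathcal P(\rho)$ allows heavy tails, and the rate that Theorem \ref{t-upper} gives over it is logarithmic. With light tails no truncation is needed, and the estimator has no tuning parameter.

\begin{theorem}\label{t-rate}
Let $0<\rho<2$, $L>1$ and $T=\infty$. There are constants $c$ and $C$ such that, for all $n\ge m$,
\[
c\Big(\frac mn+\frac1m\Big)\le\inf_{\tilde\beta}\sup_{P\in\mathcal P(\rho,L)}\mathcal R(\tilde\beta,P)\le\sup_{P\in\mathcal P(\rho,L)}\mathcal R(\hat\beta,P)\le C\Big(\frac mn+\frac1m\Big).
\]
\end{theorem}

The term $m/n$ is the parametric rate. The term $1/m$ measures what is left of the identification failure, and it cannot be reduced by collecting more data. In particular, the parametric rate is attained whenever $\sqrt n\le m\le n$.

\subsection{Estimation of the Intercept and Other Latent Moments}

Formula \eqref{psi0} suggests that the rescaled score can stand in for the unobserved $\alpha-U$. Let $Z$ be another observed scalar, and let $P$ now include the joint distribution of $(X,U,Z)$.

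\begin{proposition}\label{p-int}
Let the conditions of Theorem \ref{t-main} (a) hold, and let $\E Z^4$ be bounded. Put $T_1^2=\max\{1,(\log T)/2\}$ and
\[
\hat e_i=-\frac{Y_i}{2\phi_0}\,\ell_{T_1}'\big(Y_i\tilde X_i'\hat b\big).
\]
If $\beta$ is uniform on the sphere, then $n^{-1}\sum_iZ_i\hat e_i-\E Z(\alpha-U)\to_p0$, uniformly in $P$. In particular, the sample mean of $\hat e_i$ is consistent for $\alpha$.
\end{proposition}

\begin{remark}[Endogenous regressors]
Suppose that $Y^\ast=D'\gamma+X'\gamma_X-V$. Here $D$ has fixed dimension and may be endogenous or discrete, $\E XV=0$, and a vector of instruments $Z$ satisfies $\E ZV=0$. With $\tilde D=D-\E[DX']X$, the reduced form is \eqref{bcm} with $\beta=\gamma_X+\E[XD']\gamma$ and $\alpha-U=\tilde D'\gamma-V$. Hence
\[
\E Z(\alpha-U)=\E[Z\tilde D']\,\gamma .
\]
Proposition \ref{p-int} estimates the left side, and the matrix on the right involves only observed variables. So $\gamma$ is determined under the rank condition of linear instrumental variables. The genericity and the bound on $R^2$ must then hold for the reduced form.
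\end{remark}

\section{Comparison with SVM and QMLE}

\subsection{The Role of the Loss}

A fixed unit vector $v$ is nearly orthogonal to most slopes when $m$ is large. The next result shows that the SVM and the logit QMLE fail even under exact orthogonality, with normal covariates and an arbitrarily small error of conditional mean zero.

\begin{proposition}\label{p-svm}
Let $X\sim N(0,I)$, $\alpha=0$ and $U=\xi\sgn(X'v)$, where $v$ is a unit vector with $v'\beta=0$. Let $\xi$ be independent of $X$, equal to $2\sigma$ with probability $1/3$ and to $-\sigma$ with probability $2/3$, where $0<\sigma<1$. Then no population minimizer of the hinge risk or of the logistic risk, with a free intercept, has a slope that is a positive multiple of $\beta$. In contrast, $\beta$ is the unique minimizer of $\E\,\ell_\infty(YX'b)$ over $\|b\|\le1$.
\end{proposition}

\subsection{The Roles of Genericity and Imbalance}

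The average over $\beta$ cannot be replaced by a supremum, however close $R^2$ is to one.

\begin{proposition}\label{p-all}
For every $\rho>0$ there is $c>0$ with the following property. For every $m$ there are $P_1,P_2\in\mathcal P(\rho)$ and slopes with $\|\beta_1-\beta_2\|\ge c$ such that $(\beta_1,P_1)$ and $(\beta_2,P_2)$ give the same distribution of $(Y,X)$.
\end{proposition}

The condition $\alpha^2+\E U^2<2$ limits class imbalance as well as noise. In this respect it resembles the imbalance condition that Chang, Park and Yan (2026) find for the SVM, which also keeps the solution from shrinking toward zero. Theorem \ref{t-main} (b) shows that the constant $2$ is sharp at $\alpha=0$. We do not determine the exact bound on $\E U^2$ for a given $\alpha\neq0$.

\section{Conclusion}

Under Assumption \ref{a-x}, with $m\to\infty$, $m/n\to0$ and a generic slope, the sign of a latent variable reveals the direction of its least squares coefficients if $R^2$ stays above a constant greater than $1/3$. A convex classifier finds this direction, at the optimal rate when the errors have light tails. Below $1/3$ the direction is in general not identified. We leave open the boundary case $\rho=2$, and whether the threshold falls when the error has conditional mean zero.

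\appendix
\section*{Appendix}

\section{Proof of Lemma \ref{l-stein}}

Let $\eta=\big|\|X\|^2/m-1\big|$, and mark an independent copy of any quantity by $\circ$. Taking $A=uu'$ and $A=I$ in Assumption \ref{a-x} gives
\begin{equation}\label{mom}
\|X'u\|_8\le C\|u\|,\qquad\|\eta\|_4\le Cm^{-1/2},\qquad\|X'X^\circ\|_8\le Cm^{1/2},
\end{equation}
where the third bound follows from the first two by conditioning on $X^\circ$. By duality and the Cauchy--Schwarz inequality, every scalar random variable $\xi$ satisfies
\begin{equation}\label{dual}
\|\E\,\xi X\|\le\|\xi\|_2,\qquad\|\E\,\xi(XX'-I)\|_F\le\Lambda\|\xi\|_2 .
\end{equation}

Write $B=B(W)$. The first inequality in \eqref{dual} proves the lemma for $m\le4$, so let $m\ge5$. We have $\PP\{\eta>1/2\}\le Cm^{-2}$. By \eqref{dual}, the event $\{\eta>1/2\}$ contributes at most $\|B1\{\eta>1/2\}\|_2\le C\|B\|_4m^{-1/2}$ to the norm of each of the three terms in the lemma. We therefore multiply $\psi$, $\psi_0$ and $\psi_1$ by $1\{\eta\le1/2\}$ without changing notation.

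\paragraph{Expansion.}
We use the following facts on spherical harmonics (Atkinson and Han, 2012, Chapter 2). Let $p_k$ be the Gegenbauer polynomial of degree $k$ for the sphere in $\mathbb R^m$, with $p_k(1)=1$, and let $N_k$ be the dimension of the space of harmonics of degree $k$. Thus $p_1(t)=t$, $N_1=m$, $p_2(t)=(mt^2-1)/(m-1)$ and $N_2\le m^2$. For a unit vector $u$, the functions $\sqrt{N_k}\,p_k(u'\beta)$ form an orthonormal basis of the square integrable functions of $u'\beta$. For two unit vectors,
\begin{equation}\label{add}
\int N_k\,p_k(u'\beta)\,p_j(u^{\circ\prime}\beta)\,d\beta=1\{j=k\}\,p_k(u'u^\circ).
\end{equation}
Finally, $p_k(t)=\E\big(t+i\sqrt{1-t^2}\,\omega\big)^k$, where $\omega$ is one coordinate of a uniform unit vector in $\mathbb R^{m-1}$. The number in parentheses has modulus at most $\min\{1,|t|+|\omega|\}$, so
\begin{equation}\label{geg}
|p_k(t)|\le C\big(|t|^j+m^{-j/2}\big)\qquad\text{for } j\in\{1,3\},\ k\ge j .
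\end{equation}

Expand $\psi(X'\beta,W)=\sum_ka_k\sqrt{N_k}\,p_k(X'\beta/\|X\|)$. The coefficients are functions of $(X,W)$ with $\sum_ka_k^2\le B^2$. The terms of degree $0$, $1$ and $2$ are
\[
a_0,\qquad c_1X'\beta,\qquad c_2\big[(X'\beta)^2-\|X\|^2/m\big],
\]
where $|c_1|+|c_2|\le CB$ and
\[
a_0=\int\psi(X'\beta,W)\,d\beta,\qquad c_1=\frac m{\|X\|^2}\int X'\beta\,\psi(X'\beta,W)\,d\beta .
\]

\paragraph{Degrees 0 and 1.}
The $L^1$ distance between $\phi$ and the density of one coordinate of $\sqrt m\,\beta$ is at most $8/(m-4)$ (Diaconis and Freedman, 1987). The Hellinger distance between them is therefore at most $Cm^{-1/2}$. The Hellinger distance between $N(0,\|X\|^2/m)$ and $N(0,1)$ is at most $C\eta$. So, for fixed $X$ with $\eta\le1/2$, the density $f$ of $X'\beta$ satisfies $\int(\sqrt f-\sqrt\phi)^2\le C(\eta+m^{-1/2})^2$. Both densities have bounded second moments. Factoring $f-\phi$ and applying the Cauchy--Schwarz inequality gives
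\begin{equation}\label{hell}
|a_0-\psi_0(W)|+|c_1-\psi_1(W)|\le CB\,(\eta+m^{-1/2}).
\end{equation}
By \eqref{mom} and \eqref{dual}, $\|\E X(a_0-\psi_0(W))\|^2\le C\|B\|_4^2/m$. Next,
\[
\E[c_1XX']\beta-\beta\,\E\psi_1(W)=\E[c_1(XX'-I)]\beta+\beta\,\E[c_1-\psi_1(W)].
\]
Since $\int\|A\beta\|^2d\beta=\|A\|_F^2/m$, both terms have average squared norm at most $C\|B\|_4^2/m$, by \eqref{dual} and \eqref{hell}.

\paragraph{Degree 2.}
The $j$th coordinate of this contribution is $\beta'A_j\beta-\tr A_j/m$, where $A_j=\E[c_2X^{(j)}(XX'-I)]$ and $X^{(j)}$ is the $j$th coordinate of $X$. Its average square is the variance of a quadratic form on the sphere, which is at most $2\|A_j\|_F^2/m^2$. By \eqref{mom} and \eqref{dual}, $\|A_j\|_F\le C\|B\|_4$. Summing over $j$ gives $C\|B\|_4^2/m$.

\paragraph{Degrees 3 and higher.}
Let $t=X'X^\circ/(\|X\|\|X^\circ\|)$, so that $|t|\le2|X'X^\circ|/m$ when $\eta,\eta^\circ\le1/2$. By \eqref{add} and \eqref{geg}, the average squared norm of this contribution is
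\[
\E\Big[X'X^\circ\sum_{k\ge3}a_ka_k^\circ\,p_k(t)\Big]\le C\,\E\bigg[BB^\circ\Big(\frac{(X'X^\circ)^4}{m^3}+\frac{|X'X^\circ|}{m^{3/2}}\Big)\bigg]\le\frac{C\|B\|_2^2}m .
\]
The last step uses the Cauchy--Schwarz inequality and \eqref{mom}. Adding the contributions proves the lemma.\qed

\section{Proofs of the Upper Bounds}

\begin{proof}[Proof of Theorem \ref{t-upper}]
We may assume that $K_T<\infty$. Fix $\beta$, and let $\psi$ and $\lambda$ be as in \eqref{score} and \eqref{lambda}. Put
\[
S_i=X_i'\beta,\qquad\hat\sigma^2=\beta'\hat\Sigma\beta,\qquad d_n=|\hat\sigma^2-1|+|\bar S| .
\]
By \eqref{mom} and the Marcinkiewicz--Zygmund inequality, $\|d_n\|_4\le Cn^{-1/2}$ and $\E\|\bar X\|^4\le Cm^2/n^2$.

Let $\mathcal E$ be the event that $d_n\le1/20$ and $\hat\Sigma\ge I/2$. We use Theorem 1.1 of Oliveira (2016) in the following form. If $\E XX'=I$ and $\|X'u\|_4\le C_0$ for all unit vectors $u$, then there are $c$ and $C$, depending only on $C_0$, such that $n^{-1}\sum_iX_iX_i'\ge3I/4$ with probability at least $1-2e^{-cn}$ whenever $n\ge Cm$. Also $\PP\{\|\bar X\|^2>1/4\}\le4m/n$. Hence $\PP(\mathcal E^c)\le Cm/n$, a bound that is trivial when $n<Cm$. As $\|\hat\beta-\beta\|\le2$, it suffices to work on $\mathcal E$.

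\emph{Step 1: convexity.} Let $b_1=\beta/\hat\sigma$, so that $b_1'\hat\Sigma b_1=1$. Let $h=\hat b-b_1$ and $\zeta=-\nabla Q_n(b_1)-\lambda\hat\Sigma b_1$. Feasibility of $\hat b$ gives $-b_1'\hat\Sigma h\ge h'\hat\Sigma h/2$. Optimality of $\hat b$ and convexity of $Q_n$ give
\[
0\ge Q_n(\hat b)-Q_n(b_1)\ge-\lambda\,b_1'\hat\Sigma h-\zeta'h\ge\frac\lambda2\,h'\hat\Sigma h-\zeta'h .
\]
Therefore, on $\mathcal E$,
\begin{equation}\label{key}
\|\hat\Sigma^{1/2}h\|\le\frac2\lambda\|\hat\Sigma^{-1/2}\zeta\|,\qquad\|\hat\beta-\beta\|\le\frac{2\|h\|}{\|b_1\|}\le C\|\hat\Sigma^{1/2}h\| .
\end{equation}

\emph{Step 2: standardization.} Put $\hat S_i=\tilde X_i'b_1=(S_i-\bar S)/\hat\sigma$ and
\[
\hat r_i=-Y_i\ell_T'(Y_i\hat S_i)-\lambda\hat S_i,\qquad r_i=\psi(S_i,W_i)-\lambda S_i .
\]
Then $\zeta=n^{-1}\sum_i\hat r_i\tilde X_i$. By Bessel's inequality in the sample, on $\mathcal E$,
\begin{equation}\label{split}
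\|\hat\Sigma^{-1/2}\zeta\|^2\le\frac2n\sum_i(\hat r_i-r_i)^2+4\Big\|\frac1n\sum_ir_i\tilde X_i\Big\|^2 .
\end{equation}
Since $Y_i(S_i-W_i)\ge0$, both $Y_iS_i$ and $Y_i\hat S_i$ are at least $-1.03(|W_i|+1)$ on $\mathcal E$. Let $t_i=\min\{|W_i|,T\}$. On that half-line, $\ell_T'$ has Lipschitz constant at most $2ze^{z^2/2}$ with $z=1.03(t_i+1)$, and this is at most $Ce^{3t_i^2/4}$. Also $|\hat S_i-S_i|\le Cd_n(1+|S_i|)$. By H\"older's inequality and \eqref{mom}, the expectation on $\mathcal E$ of the first term in \eqref{split} is at most
\[
C\,\|d_n\|_4^2\;\big\|e^{3t_1^2/2}\big\|_4\;\|1+S_1^2\|_4\le CK_T/n .
\]

\emph{Step 3: sampling error.} We have $n^{-1}\sum_ir_i\tilde X_i=n^{-1}\sum_ir_iX_i-\bar r\bar X$ and $\|r_1\|_4^2\le CK_T$. Both $\E[r_1^2\|X_1\|^2]/n$ and $\E\|\bar r\bar X\|^2$ are at most $CK_Tm/n$. So the second term in \eqref{split} has expectation at most
\[
CK_T\frac mn+C\big\|\E X\psi(X'\beta,W)-\lambda\beta\big\|^2 .
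\]

\emph{Step 4: bias.} Apply Lemma \ref{l-stein} with $B=2g_T$. The average over $\beta$ of the last squared norm is at most $CK_T/m+2\|\E X\psi_0(W)\|^2$. By \eqref{psi0},
\begin{equation}\label{trunc}
|\psi_0(w)+2\phi_0w|\le2\phi_0|w|\,1\{|w|>T\}.
\end{equation}
Since $\E XW=0$, H\"older's inequality gives
\[
\|\E X\psi_0(W)\|\le\sup_{\|u\|=1}\|X'u\|_4\,\|W\|_2\,\PP\{|W|>T\}^{1/4}\le C\,\PP\{|W|>T\}^{1/4}.
\]
Insert these bounds in \eqref{key} and use $\lambda\ge\phi_0(2-\rho)$.
\end{proof}

The upper bound in Theorem \ref{t-rate} is the case $T=\infty$, where $K_T\le L$.

\begin{proof}[Proof of Proposition \ref{p-int}]
All orders below are uniform in $P$, with $\beta$ uniform on the sphere. The preceding proof bounds $\|\hat\Sigma^{1/2}h\|$ as well as $\|\hat\beta-\beta\|$, and it shows that
\[
\frac1n\sum_i(\tilde X_i'\hat b-S_i)^2\le2h'\hat\Sigma h+\frac2n\sum_i(\hat S_i-S_i)^2=O_p(1/T).
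\]
Now let $\psi$ be the score \eqref{score} with $T_1$ in place of $T$. The Lipschitz constant of $\ell'_{T_1}$ is $2T_1e^{T_1^2/2}=o(T^{1/2})$. Thus $2\phi_0\hat e_i$ can be replaced by $\psi(S_i,W_i)$ in the sample mean, with error $o_p(1)$.

The function $\psi$ is bounded by $B=2e^{T_1^2/2}=O(\log m)$. So the sample mean of $Z_i\psi(S_i,W_i)$ differs from $\E Z\psi(X'\beta,W)$ by $O_p(Bn^{-1/2})=o_p(1)$. Expand this expectation as in Appendix A. The event $\{\eta>1/2\}$ and the replacement of $a_0$ by $\psi_0(W)$ cost $O(Bm^{-1/2})$, by \eqref{hell}. By \eqref{add} and \eqref{geg} with $j=1$, the terms of degree at least one have average square at most
\[
CB^2\,\E\Big[|ZZ^\circ|\big(|X'X^\circ|/m+m^{-1/2}\big)\Big]\le CB^2m^{-1/2}\to0 .
\]
Finally, \eqref{trunc} and H\"older's inequality give $|\E Z\psi_0(W)+2\phi_0\E ZW|\le CT_1^{-1/2}\to0$, and $-W=\alpha-U$.
\end{proof}

\section{Proofs of the Lower Bounds}

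Throughout this section, $X\sim N(0,I)$ and $\alpha=0$. We may assume that $\|\tilde\beta\|\le1$, because projection on the unit ball does not increase the risk.

\paragraph{A family of errors.}
Let $\tau=(a,q,H)$ with $|q|<a$ and $H>0$. Let $\Delta_q$ be the tent function that vanishes outside $[-a,a]$, equals $1$ at $q$, and is linear on $[-a,q]$ and on $[q,a]$. Put
\[
\mu=\int x\Delta_q(x)\phi(x)\,dx,\qquad k=-H\mu,\qquad\kappa=ka .
\]
For a unit vector $v$, let $P_{v,\tau}$ be the distribution under which, with $x=X'v$,
\[
U=kx+H\Delta_q(x)\qquad\text{or}\qquad U=kx-H\Delta_q(-x)
\]
according to an independent fair coin. Then $\E U=0$ and $\E XU=v(k+H\mu)=0$. Since $\int\Delta_q^2=2a/3$,
\begin{equation}\label{var}
\E U^2=H^2\,\E\Delta_q(x)^2-k^2\le\tfrac23\phi_0aH^2 .
\end{equation}

The first and third moments of the triangular density $\Delta_q/a$ are $q/3$ and $(q^3+qa^2)/10$. With $q=\theta a$, expanding $\phi$ gives
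\begin{equation}\label{mu}
\mu=\frac{\phi_0aq}3\Big[1-\frac3{20}(1+\theta^2)a^2+O(a^4)\Big].
\end{equation}
The function $\mu$ is odd in $\theta$ and extends smoothly to $a=0$. Here and below, $O(a^j)$ stands for $a^j$ times a smooth function of $(a,\theta)$ near $a=0$, so the expansions may be differentiated.

\paragraph{What the data reveal.}
Let
\[
A=\begin{pmatrix}a&q\\ka&H+kq\end{pmatrix},\qquad\det A=aH .
\]
In the plane with coordinates $(X'v,X'\beta)$, consider the parallelogram whose vertices are plus and minus the columns of $A$. The choice probability is $1/2$ inside it. Outside it, the choice probability is $1$ above the line $X'\beta=kX'v$ and $0$ below. Equivalently, almost surely,
\[
\PP\{Y=1\mid X\}=\pi(M'X),\qquad M=(v\ \ \beta)(A')^{-1},
\]
where $\pi(y)=1/2$ if $|y_1|+|y_2|<1$ and $\pi(y)=1\{y_2\ge0\}$ otherwise. So the distribution of the data depends only on the $m\times2$ matrix $M$.

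Let $\epsilon=v'\beta\in(-1,1)$, and define
\begin{equation}\label{gram}
G=(M'M)^{-1}=A'\begin{pmatrix}1&\epsilon\\\epsilon&1\end{pmatrix}^{-1}A=:\Psi(\tau,\epsilon),\qquad O=MG^{1/2}.
\end{equation}
The matrix $O$ has orthonormal columns, and
\begin{equation}\label{beta}
G^{1/2}O'\beta=(\kappa,\ H+kq)' .
\end{equation}
At $\epsilon=0$, the entries of $G=A'A$ satisfy
\begin{equation}\label{entries}
G_{11}=a^2(1+k^2),\qquad\det G=a^2H^2,\qquad G_{12}=a\big[q-H^2(\mu-q\mu^2)\big].
\end{equation}
These three quantities are smooth coordinates on the positive definite $2\times2$ matrices.

\paragraph{Reduction to three dimensions.}
Draw $v$ and $\beta$ independently and uniformly from the sphere. Draw $\tau$ independently and uniformly from a union of one or two small balls, on which $P_{v,\tau}$ belongs to the class under study. The pair $(v,\tau)$ is independent of $\beta$, so the Bayes risk is at most $\sup_P\mathcal R(\tilde\beta,P)$.

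By rotation invariance, $O$ is independent of $(\tau,\epsilon)$. Let $\tilde\kappa$ be the first coordinate of $G^{1/2}O'\tilde\beta$. By \eqref{beta}, $(\tilde\kappa-\kappa)^2\le G_{11}\|\tilde\beta-\beta\|^2$. The data depend only on $(O,G)$, so $\E[\tilde\kappa\mid\tau,\epsilon]$ is a function $\bar\kappa(G)$ of $G$ alone. Jensen's inequality gives
\[
\sup_P\mathcal R(\tilde\beta,P)\ge\E\big[(\bar\kappa(G)-\kappa)^2/G_{11}\big].
\]

Call $\tau_0$ \emph{regular} if $\Psi(\cdot,0)$ has a nonsingular derivative at $\tau_0$, and suppose that a ball of the prior is centered at such a point. By the implicit function theorem, there are a bounded neighborhood $\mathcal N$ of $\Psi(\tau_0,0)$, a number $\epsilon_0>0$ and a smooth map $\tau(G,\epsilon)$ into that ball such that $\Psi(\tau(G,\epsilon),\epsilon)=G$ for $G\in\mathcal N$ and $|\epsilon|\le\epsilon_0$. For each $\epsilon$ this map is injective in $G$, and its Jacobian is bounded away from zero. Write $\kappa(G,\epsilon)$ for the value of $\kappa$ at $\tau(G,\epsilon)$. By a change of variables, the ball contributes at least
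\begin{equation}\label{branch}
c\int_{\mathcal N}\E\Big[\big(\bar\kappa(G)-\kappa(G,\epsilon)\big)^2\,1\{|\epsilon|\le\epsilon_0\}\Big]dG
\end{equation}
to the lower bound, where the expectation is over $\epsilon$. None of $c$, $\mathcal N$ and $\epsilon_0$ depends on $m$ or $n$, and $\mathcal N$ and $\epsilon_0$ may be shrunk.

For each $m$ the variable $\epsilon$ is symmetric with a positive density on $(-1,1)$, and $\sqrt m\,\epsilon\to_dN(0,1)$ as $m\to\infty$. Hence, for all $m$,
\begin{equation}\label{eps}
\PP\{|\epsilon|\le\epsilon_0\}\ge c,\qquad\E\big[\epsilon^21\{|\epsilon|\le\epsilon_0\}\big]\ge c/m .
\end{equation}

\begin{proof}[Proof of Theorem \ref{t-main} (b)]
For $q\ne0$ put $\nu=\mu/q-\mu^2$. By \eqref{mu},
\[
\nu=\frac{\phi_0a}3\Big[1-\frac3{20}(1+\theta^2)a^2+O(a^3)\Big],
\]
which is positive for small $a$. By \eqref{entries}, $G_{12}=aq(1-H^2\nu)$. On the surface $H=\nu^{-1/2}$ we therefore have $G_{12}=0$ and $\partial G_{12}/\partial H\ne0$. So a point of this surface is regular if the restriction of $(G_{11},\det G)$ to the surface has a nonsingular derivative there.

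On the surface, $k^2=\mu^2/\nu=O(a^3)$, and so
\[
\sqrt{G_{11}}=a+O(a^4),\qquad\frac{\sqrt{G_{11}}}{\det G}=\frac{\nu\sqrt{1+k^2}}a=\frac{\phi_0}3\Big[1-\frac3{20}(1+\theta^2)a^2+O(a^3)\Big].
\]
The Jacobian determinant of these two functions with respect to $(a,\theta)$ is
\[
-\frac{\phi_0}{10}\,\theta a^2+O(a^3).
\]
It is nonzero for $\theta=\pm1/2$ and small $a>0$.

Let $\tau_+$ and $\tau_-$ be the points of the surface with $\theta=\pm1/2$ and a common small $a$. Both are regular. Since $\mu$ is odd and $\nu$ is even in $q$, they have the same $H$ and opposite nonzero values of $k$. By \eqref{entries}, $\Psi(\tau_+,0)=\Psi(\tau_-,0)$, while the values of $\kappa$ differ. By \eqref{var}, both points satisfy
\[
\E U^2\le\frac{2\phi_0a}{3\nu}=2+O(a^2).
\]
Fix $a$ so small that this is less than $\rho$. Take the prior on two disjoint balls around $\tau_\pm$ on which $\E U^2\le\rho$.

The two balls give functions $\kappa_+$ and $\kappa_-$. After shrinking to a common $\mathcal N$ and $\epsilon_0$, we have $|\kappa_+(G,\epsilon)-\kappa_-(G,\epsilon)|\ge c$. Add the two contributions \eqref{branch}, and use
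\[
(\bar\kappa-\kappa_+)^2+(\bar\kappa-\kappa_-)^2\ge(\kappa_+-\kappa_-)^2/2
\]
together with \eqref{eps}. The result is a positive lower bound that is free of $m$ and $n$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{t-rate}]
It suffices to obtain the two terms separately.

\emph{The term $1/m$.} Let $\tau_0=(a,0,H)$. By \eqref{mu}, we can fix $a$ so that $\dot\mu=\partial\mu/\partial q$ is positive at $q=0$. Choose $H$ so small that $H^2\dot\mu<1$, $H^2<\rho$ and $e^{6H^2}<L$. We have $|U|\le|k||X'v|+H$, and $k=0$ at $\tau_0$. So $P_{v,\tau}\in\mathcal P(\rho,L)$ for $\tau$ in a small ball around $\tau_0$.

By \eqref{gram} and \eqref{entries}, at $(\tau_0,0)$,
\[
\frac{\partial G_{12}}{\partial a}=\frac{\partial G_{12}}{\partial H}=0,\qquad\frac{\partial G_{12}}{\partial q}=a(1-H^2\dot\mu)\ne0,\qquad\frac{\partial G_{12}}{\partial\epsilon}=-aH .
\]
On the plane $q=0$ we have $(G_{11},\det G)=(a^2,a^2H^2)$, so $\tau_0$ is regular. Holding $G$ fixed gives $\partial q/\partial\epsilon=H/(1-H^2\dot\mu)$. As $\kappa=-aH\mu$ vanishes on the plane $q=0$,
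\begin{equation}\label{dk}
\frac{\partial\kappa(G,\epsilon)}{\partial\epsilon}=-\frac{aH^2\dot\mu}{1-H^2\dot\mu}\ne0\qquad\text{at }(G,\epsilon)=(\Psi(\tau_0,0),0).
\end{equation}
After shrinking $\mathcal N$ and $\epsilon_0$, we have $|\kappa(G,\epsilon)-\kappa(G,-\epsilon)|\ge c|\epsilon|$. Pair $\epsilon$ with $-\epsilon$ in \eqref{branch} and use \eqref{eps}. This gives the lower bound $c/m$.

\emph{The term $m/n$.} We use the van Trees argument on the sphere. Let $U$ be independent of $X$, with distribution function $F(u)=(1+\sin\omega u)/2$ for $|u|\le\pi/(2\omega)$. For large $\omega$, this distribution lies in $\mathcal P(\rho,L)$. The likelihood given the covariates is $p_\beta=\prod_iF(Y_iX_i'\beta)$, which is continuously differentiable in $\beta$.

Let $s$ be the gradient of $\log p_\beta$ along the sphere. Then $s'\beta=0$, and $\E\|s\|^2\le\omega^2nm$ because $(F')^2\le\omega^2F(1-F)$. Integration by parts on the sphere gives $\int\big(s-(m-1)\beta\big)p_\beta\,d\beta=0$. Hence, with $\beta$ uniform,
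\[
\E\big[(\tilde\beta-\beta)'\big(s-(m-1)\beta\big)\big]=m-1 .
\]
By the Cauchy--Schwarz inequality,
\[
\mathcal R(\tilde\beta,P)\ge\frac{(m-1)^2}{\omega^2nm+(m-1)^2}\ge c\,\frac mn\qquad\text{for }n\ge m.\qedhere
\]
\end{proof}

\section{Proofs for Section 4}

\begin{proof}[Proof of Proposition \ref{p-svm}]
Let $\ell$ be the hinge or the logistic loss. The pairs $(Y,X)$ and $(-Y,-X)$ have the same distribution, so the risk is convex and even in the intercept. If a minimizer had slope $t\beta$ with $t>0$, then $t\beta$ with zero intercept would also be a minimizer.

The index $X'\beta$ is independent of $(X'v,U)$. Integrating it out, the derivative of the risk at that point in the direction $v$ is $\E[X'v\,\chi(U)]$, where
\[
\chi(u)=-\int_0^u\big[\ell'(ts)+\ell'(-ts)\big]\phi(s)\,ds .
\]
For both losses, $-[\ell'(ts)+\ell'(-ts)]$ is positive and nonincreasing in $|s|$. So $\chi$ is odd and strictly concave on $[0,\infty)$. The derivative equals $\E|X'v|\,[\chi(2\sigma)-2\chi(\sigma)]/3<0$, which is a contradiction.

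For $\ell_\infty$, note that $X'\beta$ is independent of $U$ and of the part of $X$ orthogonal to $\beta$, jointly. With \eqref{psi0}, \eqref{psi1} and $\E XU=0$, this gives $\E X\psi(X'\beta,U)=\lambda\beta$, where $\lambda=\phi_0(2-2\sigma^2)>0$. By convexity,
\[
\E\,\ell_\infty(YX'b)-\E\,\ell_\infty(YX'\beta)\ge\lambda(1-b'\beta),
\]
which is positive for every $b\ne\beta$ in the unit ball.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p-all}]
Take $\tau_0$ as in the proof of Theorem \ref{t-rate}, a choice that is possible for every $\rho>0$. Let $G=\Psi(\tau_0,0)$, fix any $O$ with orthonormal columns, and put $M=OG^{-1/2}$. For small $\epsilon$, let $\tau=\tau(G,\epsilon)$ and define $(v\ \ \beta)=MA'$. By \eqref{gram}, $v$ and $\beta$ are unit vectors with $v'\beta=\epsilon$. All the pairs $(\beta,P_{v,\tau})$ obtained in this way have the same $M$, and hence the same distribution of $(Y,X)$. By \eqref{dk}, two values of $\epsilon$ give different values of $\kappa$. By \eqref{beta}, the corresponding slopes are a positive distance apart that does not depend on $m$.
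\end{proof}

\section*{References}
\begingroup
\small
\setlength{\parindent}{-1.5em}
\setlength{\leftskip}{1.5em}
\setlength{\parskip}{2pt}
\noindent\hspace{-1.5em}Atkinson, K., and W. Han (2012): \emph{Spherical Harmonics and Approximations on the Unit Sphere: An Introduction}. Springer.

Bai, Z., and J. W. Silverstein (2010): \emph{Spectral Analysis of Large Dimensional Random Matrices}, 2nd ed. Springer.

Bobkov, S. G., G. P. Chistyakov, and F. G\"otze (2020): ``Normal Approximation for Weighted Sums under a Second-Order Correlation Condition,'' \emph{Annals of Probability}, 48.

Chang, Y., J. Y. Park, and G. Yan (2026): ``Using SVM to Estimate and Predict Binary Choice Models,'' arXiv:2601.22659.

Cortes, C., and V. Vapnik (1995): ``Support-Vector Networks,'' \emph{Machine Learning}, 20.

Diaconis, P., and D. Freedman (1984): ``Asymptotics of Graphical Projection Pursuit,'' \emph{Annals of Statistics}, 12.

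Diaconis, P., and D. Freedman (1987): ``A Dozen de Finetti-Style Results in Search of a Theory,'' \emph{Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques}, 23.

Dirksen, S., and S. Mendelson (2021): ``Non-Gaussian Hyperplane Tessellations and Robust One-Bit Compressed Sensing,'' \emph{Journal of the European Mathematical Society}, 23.

Hall, P., and K.-C. Li (1993): ``On Almost Linearity of Low Dimensional Projections from High Dimensional Data,'' \emph{Annals of Statistics}, 21.

Janzing, D., and B. Sch\"olkopf (2018): ``Detecting Confounding in Multivariate Linear Models via Spectral Analysis,'' \emph{Journal of Causal Inference}, 6.

Khan, S., and E. Tamer (2010): ``Irregular Identification, Support Conditions, and Inverse Weight Estimation,'' \emph{Econometrica}, 78.

Kim, J., and D. Pollard (1990): ``Cube Root Asymptotics,'' \emph{Annals of Statistics}, 18.

Lewbel, A. (2000): ``Semiparametric Qualitative Response Model Estimation with Unknown Heteroscedasticity or Instrumental Variables,'' \emph{Journal of Econometrics}, 97.

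Li, K.-C., and N. Duan (1989): ``Regression Analysis under Link Violation,'' \emph{Annals of Statistics}, 17.

Liu, N., Y. Liu, Y. Sasaki, and Y. Wan (2026): ``Root-$n$ Asymptotically Normal Maximum Score Estimation,'' arXiv:2604.13399.

Magnac, T., and E. Maurin (2007): ``Identification and Information in Monotone Binary Models,'' \emph{Journal of Econometrics}, 139.

Manski, C. F. (1985): ``Semiparametric Analysis of Discrete Response: Asymptotic Properties of the Maximum Score Estimator,'' \emph{Journal of Econometrics}, 27.

Manski, C. F. (1988): ``Identification of Binary Response Models,'' \emph{Journal of the American Statistical Association}, 83.

Mukherjee, D., M. Banerjee, and Y. Ritov (2021): ``Optimal Linear Discriminators for the Discrete Choice Model in Growing Dimensions,'' \emph{Annals of Statistics}, 49.

Oliveira, R. I. (2016): ``The Lower Tail of Random Quadratic Forms with Applications to Ordinary Least Squares,'' \emph{Probability Theory and Related Fields}, 166.

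Plan, Y., and R. Vershynin (2013): ``Robust 1-Bit Compressed Sensing and Sparse Logistic Regression: A Convex Programming Approach,'' \emph{IEEE Transactions on Information Theory}, 59.

Ruud, P. A. (1983): ``Sufficient Conditions for the Consistency of Maximum Likelihood Estimation Despite Misspecification of Distribution in Multinomial Discrete Choice Models,'' \emph{Econometrica}, 51.

Ruud, P. A. (1986): ``Consistent Estimation of Limited Dependent Variable Models Despite Misspecification of Distribution,'' \emph{Journal of Econometrics}, 32.

\endgroup

\end{document}
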